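# One, Two, or Three Fleets: The Worst-Case Cost of Threshold Recharging under Nonstationary Robotaxi Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afèche, Benjaafar and Zhao (2026) show that a robotaxi fleet can be run optimally with threshold rules, which send the emptiest vehicles at each location back to the depot. Under nonstationary demand, their result requires a charging time that does not depend on the state of charge. We determine how much of it survives without this assumption. We use their finite-horizon fluid model, with known demand, one depot, unlimited chargers and affine charging times, and we let the fleet start fully charged at the depot. For every network, battery size and charging speed, a threshold solution with three times the fleet earns at least the optimal profit of the original fleet. An example with very slow chargers shows that no smaller factor suffices. If a full charge takes no longer than the fixed overhead of a depot visit, the sharp factor is two, even for arbitrarily fast chargers. Without extra vehicles, thresholds always retain one third of the optimal profit, and on some thin-margin instances they retain at most $3/5+o(1)$ of it. In contrast, launching only fully charged vehicles can require a fleet factor logarithmic in the number of battery levels. This order is tight for a fixed ratio of charging speed to driving speed.

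## 1. Introduction

A robotaxi operator must keep deciding which vehicles to take off the road and send to the charging depot. The obvious rule is to send those with the lowest state of charge (SoC). Afèche, Benjaafar and Zhao (2026), henceforth ABZ, give this rule a firm basis. In their stationary fluid model, optimal return-to-depot (RTD) decisions follow an SoC threshold at each location, and nothing is lost by launching vehicles only when they are full. With time-varying demand, thresholds remain optimal provided that the charging time does not depend on the SoC (their Proposition 6).

That proviso fails for plug-in charging, and ABZ explain why it matters (their Remark 2). Suppose that two vehicles stand at the same location shortly before a peak, one at 70% and one at 30%, and that one of them must stay for a few local trips. If the fuller vehicle returns, it is recharged in time for the peak. If the emptier one returns, the peak begins without a full vehicle. For a similar reason, it can pay to launch a vehicle before it is full. ABZ do not quantify either effect.

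We address three questions. Do thresholds retain any guarantee once the charging time depends on the SoC? If so, what is the best possible guarantee? And does a similar guarantee hold for launching only at full charge?

### 1.1. Main Results and Contributions

We work in the nonstationary model of ABZ, with a fleet that starts fully charged at the depot. We measure a restriction by its *fleet factor*: the factor by which the fleet must grow, in the worst case, for the best restricted solution to match the unrestricted optimum. For thresholds, the results are as follows.

| Charging time | Fleet factor | Worst-case share of optimal profit with the same fleet |
|---|---|---|
| Independent of SoC (ABZ) | 1 | 1 |
| Full charge no longer than the depot overhead | **exactly 2** | between 1/2 and 2/3 |
| Any affine function of the charge added | **exactly 3** | between 1/3 and 3/5 |

**Guarantees for thresholds.** Any solution can be reproduced, trip for trip, by a threshold solution with three times the fleet (Theorem 1). The factor does not depend on the network, horizon, battery size, charging speed or profit margin. With fast charging, twice the fleet is enough (Theorem 2).

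**Matching lower bounds.** Neither factor can be reduced. The example for three uses very slow chargers (Theorem 3). In the example for two, the SoC-dependent part of a depot visit is an arbitrarily small fraction of the visit (Theorem 4). Hence the optimality result of ABZ does not hold even approximately when its assumption holds approximately in this sense.

**Launching at full charge.** This restriction has no constant fleet factor. With $K$ battery levels, it can cost a factor of order $\log K$ even when charging is much faster than driving. For a fixed ratio of the two speeds, it costs no more than this order (Theorem 5).

### 1.2. Related Work

**Electric fleet operations.** The closest work is ABZ. We use the exchange argument from their Proposition 6, and our examples, like their unbounded-gap example, use thin margins. Varma et al. (2023) derive fleet and charger requirements for electric ride-hailing, using a policy that gives low-SoC vehicles precedence at chargers. They study scaling in large markets rather than worst-case demand. We know of no earlier worst-case bound for threshold RTD under nonstationary demand and SoC-dependent charging times.

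**Electric vehicle scheduling.** Partial charging has been studied computationally in routing (Desaulniers et al. 2016) and bus scheduling (de Vos et al. 2022). Löbel et al. (2024) show that approximating a charging curve can change the minimum fleet by a factor as large as the number of trips. Their bound concerns model error, whereas ours concern operating rules in an exact model.

**Energy storage and worst-case analysis.** Greedy rules are optimal for several problems of dispatching stationary batteries (Evans et al. 2017, Zachary et al. 2021), where no depot trip is involved. Our comparison of future charge deficits is a time-dependent form of weak majorization (Marshall et al. 2011), related to the comparison of storage fleets in Evans et al. (2020). Giving a restricted policy extra resources goes back to Sleator and Tarjan (1985). The waste caused by items slightly larger than half a bin is classical (Johnson et al. 1974).

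## 2. Model and Problem Formulation

### 2.1. Model Primitives

We follow Section 6.2 of ABZ. There are finitely many locations, one depot $D$, periods $1,\dots,T$, and SoC levels $0,\dots,K$. Travel times $t_{ij}$ are positive integers. These times, and the costs $c_{ij}(t)>0$ of empty moves, satisfy the strict triangle inequality on distinct triples of points, including $D$. A *node* is a pair $(i,t)$ of a location and a period.

**Vehicle actions.** A vehicle with SoC $k$ at a node $(i,t)$ with $t\le T$ takes one of three actions:

- It serves a request to $j$ and earns $r_{ij}(t)\ge0$. A mass of at most $\lambda_{ij}(t)$ can do so.
- It moves empty to $j$ at cost $c_{ij}(t)$. The case $j=i$ is idling.
- It returns at cost $c_{iD}(t)$ and chooses a target $\ell\in\{\max(k,1),\dots,K\}$. It can then be launched with SoC $\ell$ from period $t+t_{iD}+\psi_1+\psi_2(\ell-k)$ onward.

The set-up time $\psi_1\ge1$ and the charging time per level $\psi_2\ge0$ are integers. A launch to $j$ costs $c_{Dj}(t)$. Each service, empty move or launch takes the corresponding travel time and uses one level, so it requires a positive SoC. Chargers are unlimited, and waiting at the depot is free. Payoffs are counted when actions start, and actions may end after $T$.

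**Initial state.** We assume throughout that the fleet, of mass $S$, starts at the depot with SoC $K$. An *instance* specifies all primitives other than $S$.

### 2.2. Problem Formulation

An *itinerary* is a feasible sequence of actions for one vehicle. By flow decomposition, a feasible *solution* assigns masses summing to $S$ to itineraries, subject to the demand limits. Let $V^\star(S)$ be the maximum profit.

A *sortie* is the part of an itinerary from a launch to the next return, or to the end of the horizon. Its *length* is the number of levels it uses. The *movements* of a solution are its service, empty, launch and return flows in each period, summed over SoC levels. Solutions with the same movements serve the same demand and earn the same profit.

**Definition 1.** A solution has an *inversion* at a node if a positive mass returns from it with SoC $h$ while a positive mass there with SoC $k<h$ does not return. A *threshold solution* has no inversion. We write $V^{\rm th}(S)$ for the maximum profit of a threshold solution.

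Equivalently, each node has a threshold such that all vehicles below it return and none above it do. Thresholds may be chosen with full knowledge of demand, and all other decisions are unrestricted.

The proof of Proposition 6 in ABZ establishes this property, so $V^{\rm th}=V^\star$ when $\psi_2=0$. Their statement asks only that *some* mass return at each occupied level below the threshold. We use the stronger form because any solution meets the weaker one after an arbitrarily small perturbation.

## 3. Guarantees for Threshold RTD

### 3.1. Arbitrary Charging Speeds

**Theorem 1.** *For every feasible solution with fleet $S$, there is a threshold solution with fleet $3S$ and the same movements. Consequently,*
$$V^{\rm th}(\alpha S)\ge\frac{\alpha}{3}\,V^\star(S)\qquad\text{for }0<\alpha\le3 .$$

Inversions are easy to remove by letting the two vehicles trade routes. The difficulty is that the depot then receives less charge than planned, while the surplus may stay on the road for a long time. Launching the fullest vehicle can use up those needed for later long sorties. Launching the emptiest adequate vehicle can keep depleted vehicles away from the chargers.

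Our construction reserves one sufficiently charged vehicle at the depot for each vehicle of the original solution. It launches the fullest vehicle that can be spared without breaking this reservation. We show that the launched vehicle either has at least the planned charge, or is more than half full and is sent on a sortie shorter than $K/2$.

### 3.2. Fast Charging

We say that charging is *fast* if a full charge takes no longer than the overhead of a depot visit:
$$\psi_2K\le\psi_1+\min_i t_{iD}+\min_i t_{Di}.\tag{1}$$

**Theorem 2.** *Under (1), every feasible solution with fleet $S$ has the same movements as a threshold solution with fleet $2S$ that launches only full vehicles. Consequently, $V^{\rm th}(\alpha S)\ge\frac{\alpha}{2}V^\star(S)$ for $0<\alpha\le2$.*

Under (1), a vehicle that sits out one sortie is full again, so two vehicles can take turns.

## 4. The Limits of Threshold RTD

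### 4.1. A Family of Instances

Let $H$ be a positive multiple of 3. A *chain instance* has a location $0$, called the gate, and locations $1,\dots,n$. Travel between the gate and any of the locations $1,\dots,n$ takes $H+1$ periods in either direction. All other travel times equal $H$, except that local times $t_{ii}$ may be set to other multiples of 3. Launches and returns cost 1, and all other empty moves cost $3/2$. Times and costs are thus symmetric, constant over time, and satisfy the strict triangle inequality.

Demand consists of *chains*. A chain is a sequence of requests of unit mass, each starting at the node where the previous one ends. Its first request leaves the gate in a period congruent to 2 modulo 3. No request ends at the gate, and all requests end by period $T$. The *length* of a chain is one more than its number of requests, which is the length of a sortie that serves it.

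The first request of each chain pays 2, which covers a launch and a return. Certain later requests are *marked* and pay $\varepsilon=1/(2K)$. The remaining requests break even.

### 4.2. Three Fleets Are Necessary

**Theorem 3.** *For every integer $L\ge1$, there is a chain instance with $\psi_2>T$ such that*
$$V^\star(L+2)\ge5L\varepsilon\qquad\text{and}\qquad V^{\rm th}(M)\le(M+2L)\varepsilon\quad\text{for all }M\ge0 .$$

Combining Theorems 1 and 3 and letting $L\to\infty$ gives, for $1\le\alpha\le3$,
$$\frac{\alpha}{3}\ \le\ \inf\frac{V^{\rm th}(\alpha S)}{V^\star(S)}\ \le\ \frac{\alpha+2}{5}.$$
The infimum is over instances and fleet sizes with $V^\star(S)>0$. The upper bound is below one for every $\alpha<3$, so the fleet factor is exactly three.

In the unrestricted solution, a vehicle first serves slow suburban trips that use little charge. It then makes two downtown sorties of about half a battery each. The second ends in a suburb, where it relieves a nearly full vehicle, and that vehicle repeats the pattern.

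Thresholds disrupt this solution in two ways. First, each relief is an inversion, so about one fleet of nearly full vehicles stays in the suburbs. Second, one extra route brings a low-SoC vehicle to the end of every first downtown sortie. To keep that route covered, the downtown vehicle must take it over until slightly less than half a battery remains. Each downtown sortie then needs its own vehicle, which accounts for two more fleets.

### 4.3. Two Fleets Are Necessary with Fast Chargers

**Theorem 4.** *For every integer $L\ge1$ and every positive multiple $H$ of 3, there is a chain instance with $\psi_2=1$, $\psi_1\ge HK$ and all travel times at least $H$, such that*
$$V^\star(L+1)\ge3L\varepsilon\qquad\text{and}\qquad V^{\rm th}(M)\le(M+L)\varepsilon\quad\text{for all }M\ge0 .$$

These instances satisfy (1). Under fast charging, the worst-case ratio therefore lies between $\alpha/2$ and $(\alpha+1)/3$ for $1\le\alpha\le2$, and the fleet factor is exactly two. In the example, $L$ vehicles are due to finish charging just as a peak begins. One low-SoC vehicle sets off a sequence of route exchanges that makes all of them slightly late.

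**Remark 1.** Thin margins make the relative losses in Theorems 3 and 4 large, but the fleet factors do not depend on them. The unrestricted solutions in both proofs serve every request. Adding a constant $\varphi>0$ to all fares therefore raises their profit at least as much as that of any other solution, and every strict shortfall persists.

## 5. Extension: Launching Only at Full Charge

Let $V^{\rm full}(S)$ be the maximum profit when all launches occur at SoC $K$ and returns are unrestricted. Let $t_{\min}$ be the shortest travel time, and let $\rho=\psi_2/t_{\min}$.

**Theorem 5.**

*(i) If $\rho>0$, then $V^{\rm full}(mS)\ge V^\star(S)$ for*
$$m=\left\lfloor 3+\frac{\log(1+\rho K)}{\log(1+1/\rho)}\right\rfloor .$$

*(ii) For every positive multiple $H$ of 3 and every $K\ge2H+1$, there is an instance with $\rho=1/H$ and $V^\star(1)>0$ such that*
$$V^{\rm full}(\alpha)\le\frac{\alpha\,V^\star(1)}{\lfloor\log_{2H+1}K\rfloor}\qquad\text{for all }\alpha\ge0 .$$

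The example is a rapid succession of sorties of geometrically decreasing length. One battery covers all of them, but a vehicle that recharges fully after any one misses the rest. In the worst case, insisting on full launches therefore costs much more than insisting on thresholds.

## 6. Conclusion

In the nonstationary model of ABZ with a fleet that starts full at the depot, the worst-case fleet factor of threshold RTD is exactly three. With fast charging, it is exactly two. The lower bounds use carefully timed demand and do not estimate losses in a typical city.

Several questions remain open. We have not determined the worst-case profit share with the same fleet, which lies between $1/3$ and $3/5$. If charging is faster than driving but (1) is not imposed, our results place the fleet factor only between two and three. Limited chargers, several depots and nonlinear charging curves are not covered by Theorem 1.

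## Appendix A. Proofs

### A.1. Proofs of Results in Section 3

#### A.1.1. Auxiliary Results

Scaling all masses by a factor in $(0,1]$ preserves feasibility and creates no inversion. The profit bounds in Theorems 1 and 2 therefore follow from the statements about movements.

**Lemma 1.** *Let $q$ be a positive integer. Suppose that for any $N$ itineraries, repetitions allowed, there are $qN$ itineraries with the same total movements and no inversion. Then every feasible solution with fleet $S$ has the same movements as a threshold solution with fleet $qS$. If the new itineraries launch only at full charge, so does this solution.*

*Proof.* Approximate the given masses by multiples of $S/N$ that sum to $S$. Apply the hypothesis, and give each new itinerary mass $S/N$. There are finitely many itineraries, so these mass vectors have a convergent subsequence as $N\to\infty$. The limit has the given movements and hence respects the demand limits. Any two itineraries with positive mass in the limit occur together for some $N$, so they form no inversion. ∎

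Fix $N$ itineraries and call them *duties*. We keep their routes and choose the vehicles that drive them. A sortie that runs past $T$ is treated as returning from its last node. These artificial returns are deleted at the end.

**Depot time.** The *depot time* of a node $(i,t)$ is $t+t_{iD}+\psi_1$, and that of a launch is its period. By the triangle inequality, depot times strictly increase along each sortie. We make all assignments in order of depot time.

On this clock, a returning vehicle is available at once and gains a level every $\psi_2$ periods until it is full. Progress on an unfinished level is lost at launch. Its charge target in the model is its SoC at its next launch, or $K$ if there is none.

**Exchange rule.** At each node, we repeat the following while possible. If a returning duty holds a vehicle with higher SoC than the vehicle of a continuing duty, the two duties swap vehicles.

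Each swap lowers the total SoC of the returning vehicles, so the process stops, and it leaves no inversion. It never lowers the SoC held by a continuing duty. The assignment is therefore feasible provided that *every launched vehicle has SoC at least the length of its sortie*.

#### A.1.2. Proofs of the Main Results

*Proof of Theorem 1.* The case $\psi_2=0$ follows from Theorem 2, which is proved separately below. Assume $\psi_2>0$, and measure depot time in units of $\psi_2$ periods. We use $3N$ vehicles. The *deficit* of a vehicle is $K$ minus its SoC.

**Records.** Each vehicle has a record $(a,z)$, initially $(0,0)$. For a vehicle at the depot, $a$ is the time of its last return and $z$ is its deficit at that time. For a vehicle on the road, $a$ is the time at which its duty's current sortie ends, and $z$ is the deficit it would then have without further swaps.

Each duty also has a record. It is that of an imaginary vehicle that performs the duty alone and charges whenever it is at the depot. This vehicle always has at least the SoC of the original itinerary, so $z\le K$ in every duty record.

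The *ticks* of a record are the times $a+1,\dots,a+z$ at which levels would be restored if no further launch occurred. Let $F=a+z$, and let $\delta(x)$ be the number of ticks strictly after $x$. Then
$$\delta(x)\le\max\{0,\lceil F-x\rceil\},\qquad\text{with equality if }x\ge a.$$
Subscripts $v$ and $r$ refer to vehicles and duties, respectively.

**Construction.** To account for unfinished levels, we label some duties *active* and some depot vehicles *locked*. A depot vehicle that is not locked is *free*. At each time $t$ corresponding to a period, we carry out four steps.

1. Every vehicle with a tick at $t$ is unlocked, and every duty with a tick at $t$ becomes inactive.
2. We apply the exchange rule at each node with depot time $t$. The returning vehicles become free.
3. We process the launches at time $t$ one at a time. The launching duty becomes inactive, releases any vehicle it has locked, and updates its record. Among the free vehicles whose removal preserves (I1) below, it takes one with the smallest $F$.
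4. Each duty at the depot with a tick at $t+1$ becomes active. It locks a free vehicle with the largest $F$, provided that this $F$ exceeds $t$.

A locked vehicle has its next tick no later than the duty that locked it. Each duty thus holds at most one vehicle, either locked or on the road. At least $2N$ vehicles are therefore always free. After Step 4, a duty is active exactly when it is at the depot with a positive deficit.

We prove that the following invariants hold after every step and every launch, where $t$ is the current time:
$$\#\{v\text{ free}:F_v\le x\}\ \ge\ \#\{r:F_r\le x\}\qquad\text{for all }x\ge t,\tag{I1}$$
$$\sum_v\delta_v(x)\ \le\ \sum_r\delta_r(x)\qquad\text{for all }x\ge t,\tag{I2}$$
$$\sum_v\delta_v(t)-\#\{\text{locked vehicles}\}\ \le\ \sum_r\delta_r(t)-\#\{\text{active duties}\}.\tag{I3}$$
They hold initially. Removing a free vehicle with the largest $F$ preserves (I1), because at least $N$ free vehicles remain. Thus Step 4 preserves (I1). A duty's $F$ increases at launch, so the choice in Step 3 exists.

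**Part 1: Steps 1, 2 and 4.** Advancing time and performing Step 1 preserves (I1) and (I2). Every duty with a tick at $t$ was active, so the right side of (I3) is unchanged. Its left side does not increase.

Consider a swap in Step 2. Let the returning and continuing duties hold vehicles with current deficits $h<h'$. Suppose the continuing duty needs $b$ more levels and ends at time $a>t$. The swap replaces the records $(t,h)$ and $(a,h'+b)$ by $(t,h')$ and $(a,h+b)$. For each integer $l$ with $h<l\le h'$, the tick $a+b+l$ is replaced by the earlier tick $t+l>t$. Hence (I2) and (I3) are preserved. Freeing vehicles preserves (I1).

Step 4 changes no record, so it preserves (I2). If every newly active duty locks a vehicle, both sides of (I3) fall equally. Otherwise, every depot vehicle with a positive deficit is locked at the end of the step. The records with a tick in $(t,t+1]$ are then exactly those of the locked vehicles and the active duties. In that case (I3) is (I2) at $x=t+1$.

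**Part 2: the vehicle chosen at a launch.** Shift time so that $t=0$. Deactivating the launching duty and releasing its locked vehicle preserves all invariants.

Let this duty have current deficit $y$, and let its sortie have length $e$ and end at time $a>0$. Its $F$ changes from $F^{\rm old}\le y$ to $F^{\rm new}=a+y+e$. Let $v$ be the chosen vehicle, and put
$$d=\max\{F_v,0\},\qquad z=\lceil d\rceil .$$
Thus $z$ is the current deficit of $v$, and its new record is $(a,z+e)$. Let $Q$ be the number of duties with $F_r<d$ after the update, and let $P=N-Q$.

If $d>0$, we claim that
$$\#\{u\text{ free}:F_u<d\}\le Q.\tag{2}$$
If the set is nonempty, take a member $u$ with the largest $F_u$. By the choice of $v$, removing $u$ violates (I1). So (I1) holds with equality at some $x\ge\max\{F_u,0\}$. Removing $v$ does not violate (I1), so $x<d$. The left side of (2) then equals $\#\{r:F_r\le x\}$, which is at most $Q$.

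At least $2N$ vehicles are free after the launch, and $2N-Q=N+P$. Hence
$$\text{if }d>0,\text{ at least }N+P\text{ free vehicles have }F\ge d\text{ after the launch.}\tag{3}$$

We also claim that
$$z\le y\qquad\text{or}\qquad F^{\rm new}<d.\tag{4}$$
Suppose $z>y$. Then $d>y\ge\max\{F^{\rm old},0\}$. Apply (I1) before the update, at a point just below $d$. By (2), at most $Q$ duties had $F_r<d$ at that moment, and the launching duty was one of them. Exactly $Q$ duties have $F_r<d$ after the update, and no other duty has changed. Hence $F^{\rm new}<d$.

**Part 3: the invariants after a launch.** Invariant (I1) holds by the choice of $v$. Both sides of (I3) rise by $e$. It remains to prove (I2).

First let $x\in[0,1)$. Only active duties have ticks in $(0,x]$. So $\sum_r\delta_r(x)$ equals the right side of (I3) plus the number of active duties whose next tick is after $x$. Likewise, $\sum_v\delta_v(x)$ is at most the left side of (I3) plus the number of locked vehicles whose next tick is after $x$. Each such vehicle belongs to a distinct such duty. This proves (I2) on $[0,1)$.

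Now let $x=x_0+j$, where $x_0\in[0,1)$ and $j\ge1$ is an integer. Put $m=\lceil d-x_0\rceil\ge0$.

*Case 1: $j\le2m$.* Then $d>0$. Put $s=\min\{j,m\}$, so that $j\le2s$, and count the ticks in $(x_0,x]$ after the launch. Each free vehicle with $F\ge d$ has at least $s$ of them. Each duty has at most $j$, and each duty with $F_r<d$ has at most $s$. By (3), the vehicles have at least
$$(N+P)s=Qs+2Ps\ge Qs+Pj$$
ticks in this interval, which is at least as many as the duties have. So (I2) at $x$ follows from (I2) at $x_0$.

*Case 2: $j\ge2m+1$.* Since $z\le m+1$ and $d\le m+x_0$, we have $x\ge z+d$. In particular, $\delta_v(x)=0$ before the launch. We compare the changes in the two sides of (I2), using (4).

If $F^{\rm new}<d$, the last new tick of $v$ is at $a+z+e\le z+F^{\rm new}<x$. The left side of (I2) is unchanged, and the right side does not decrease.

If $z\le y$, the duty's new ticks are those of $v$ together with the times $a+e+l$ for $z<l\le y$. Its old number of ticks after $x$ was at most the number of integers $l$ with $x<l\le y$. Since $x\ge z$, each such $l$ gives one of the additional new ticks, and that tick is after $x$. The right side of (I2) thus rises by at least the new value of $\delta_v(x)$, which is the rise in the left side.

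**Part 4: the launched vehicle has enough charge.** We need $z+e\le K$. If $z\le y$, this follows from $y+e\le K$. Otherwise, (4) gives $e<F^{\rm new}<d\le z$. Apply (I2) at $x=0$ after the launch. By (3),
$$(N+P)z+(z+e)\ \le\ \sum_v\delta_v(0)\ \le\ \sum_r\delta_r(0)\ \le\ Qz+PK .$$
Since $N+P-Q=2P$, this gives $2Pz<PK$. Thus $P>0$ and $z+e<2z<K$.

The $3N$ vehicles therefore perform all duties without an inversion, and Lemma 1 completes the proof. ∎

*Proof of Theorem 2.* Give each duty two full vehicles, one for each of its first two sorties, and apply the exchange rule at every node. For each $j$, the vehicle that ends the duty's sortie $j$ is kept for its sortie $j+2$. Between these two depot times lies all of sortie $j+1$. It lasts at least $\min_i t_{Di}+\min_i t_{iD}+\psi_1\ge\psi_2K$ periods. Every vehicle is therefore full at launch, and Lemma 1 applies. ∎

### A.2. Proofs of Results in Section 4

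#### A.2.1. Auxiliary Results

In a chain instance, call a sortie *regular* if it is launched to the start of a chain, serves one or more requests with no empty move, and then returns. It may switch chains at a common node. It serves exactly one first request, because no request ends at the gate.

**Lemma 2.** *A regular sortie earns $\varepsilon$ times the number of marked requests it serves. Every other sortie earns at most zero.*

*Proof.* The first statement is immediate. For the second, marked fares total at most $K\varepsilon=1/2$. It suffices to show that all other payoffs total at most $-1/2$.

Let the sortie serve $m$ first requests. If $m=0$, its launch cost suffices. Suppose $m\ge1$. Every request ends away from the gate in a period divisible by 3. One empty move from there reaches the gate in a period congruent to 1 modulo 3, when no chain starts. Each first request after the earliest one is therefore immediately preceded by at least two empty moves, which cost 3.

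After its last request, the sortie must take another action, at a cost of at least 1. The total is thus at most $2m-1-3(m-1)-1=1-m$. It is zero only if $m=1$ and there is no empty move, that is, only if the sortie is regular. Otherwise it is a negative multiple of $1/2$. ∎

For a request $X$, let $\mu(X)\le1$ be the mass of regular sorties that serve it. For a path of requests, $\mu$ refers to its last request. By Lemma 2, the profit of a solution is at most $\varepsilon$ times the sum of $\mu$ over the marked requests.

**Lemma 3.** *Consider a threshold solution. Suppose that exactly two requests $X$ and $Y$ end at a node $u$, and that a path $\Gamma$ of requests starts at $u$. Suppose that no request outside $\Gamma$ starts at $u$ or touches an interior node of $\Gamma$. If every regular sortie arriving by $Y$ has SoC below $\ell$ at $u$, then regular sorties of mass at least $\mu(X)+\mu(\Gamma)-1$ arrive by $X$ and either have SoC below $\ell$ at $u$ or serve all of $\Gamma$.*

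*Proof.* If every regular sortie arriving by $X$ qualifies, the mass is $\mu(X)$. Otherwise, a positive mass arrives by $X$ with SoC at least $\ell$ and returns from a node of $\Gamma$ before the end. Any regular sortie that arrives by $Y$ and reaches this node has a lower SoC there, so it also returns. Every regular sortie that serves the last request of $\Gamma$ therefore arrived by $X$, and the qualifying mass is at least $\mu(\Gamma)$. Both bounds are at least $\mu(X)+\mu(\Gamma)-1$. ∎

#### A.2.2. Proofs of the Main Results

*Proof of Theorem 3.*

**The instance.** Let $n=L+2$, and set
$$w=10(L+2),\qquad g=4w(L+1),\qquad K=4(L+1)g,\qquad H=3K,\qquad T=wH .$$
Let $\psi_1=1$ and $\psi_2=T+1$, so that no level is restored within the horizon. Let $t_{11}=3$ and $t_{22}=8H/g=96(L+1)$. For $0\le j\le L+1$, define
$$T_j=10(j+1)H,\qquad u_j=(1,T_j),\qquad b_j=\frac{K-g}{2}+2wj .$$
For $1\le j\le L$, define $v_j=(j+2,\,T_j+6H)$ and $p_j=K-w-b_j$. Then
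$$b_0<\dots<b_{L+1}=K/2<p_j,\qquad K-p_j<b_{j+1},\qquad K-b_0-g=b_0.\tag{5}$$

A *run* of length $b\le K$ ending in period $t$ is a request from the gate to location 1, followed by $b-2$ local requests, the last of which ends in period $t$. Its nodes at location 1 lie in periods $(t-H,t]$. Its launch occurs in period $t-2H-3b+5\ge t-3H+5$.

Demand consists of the following chains, where $1\le j\le L$.

- Chain $A_j$ leaves the gate in period $2H-1$ for location $j+2$, and continues with local requests until $v_j$.
- Chain $B_j$ is a run of length $b_j$ ending at $u_j$.
- A third chain consists of a path $C_j$ followed by a path $Z_j$. The path $C_j$ is a run of length $p_j-1$ ending in period $T_j+5H$, followed by a request to $v_j$. The path $Z_j$ consists of local requests from $v_j$ until period $T$.
- A single chain $R$ starts with a run of length $b_0$ ending at $u_0$, followed by paths $R_0,\dots,R_L$. The path $R_i$ goes from $u_i$ to location 2, has $g$ local requests there, and comes back to $u_{i+1}$.

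For $1\le j\le L$, the last requests of $A_j,B_j,C_j,Z_j$ and $R_j$ are marked. Away from the gate, different chains meet only at $u_1,\dots,u_L$ and $v_1,\dots,v_L$.

**The unrestricted solution.** For $1\le j\le L$, vehicle $j$ serves $A_{j-1}$ (if $j\ge2$), then $B_j$, and then $C_j$ followed by $Z_j$. It returns to the depot after each chain.

After $A_{j-1}$, it is available in period $T_j-3H+1$, in time for $B_j$. After $B_j$, it is available in period $T_j+H+1$, in time for $C_j$. Together, $A_{j-1}$ and $Z_j$ use at most $2+(T-3H)/H<w$ levels. The vehicle thus uses at most $w+b_j+p_j=K$ levels.

One more vehicle serves $A_L$. Another serves $R$, whose length is $b_0+(L+1)(g+2)\le K$. All requests are served by regular sorties, so $V^\star(L+2)\ge5L\varepsilon$.

**Threshold solutions.** Fix a threshold solution with fleet $M$. For each $1\le j\le L$, we identify three groups of vehicles.

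(a) A regular sortie arriving at $v_j$ by $A_j$ was launched in period $H-1$, necessarily for the first time. It has SoC at least $K-w\ge K/2$ at $v_j$. A regular sortie arriving by $C_j$ has SoC at most $K-p_j<K/2$. By Lemma 3 with $\ell=K/2$, a mass of at least $\mu(A_j)+\mu(Z_j)-1$ serves all of $A_j$ and $Z_j$.

(b) A regular sortie that serves a whole path $R_i$ has also served a run of length at least $b_0$. By (5), its SoC is then below $b_0$. Apply Lemma 3 at $u_j$ with $\ell=b_0$ and $\Gamma=R_j$. A mass of at least $\mu(B_j)+\mu(R_j)-1$ serves $B_j$ in a regular sortie and ends that sortie with SoC below $b_0$.

(c) A mass $\mu(C_j)$ serves $C_j$ in a regular sortie. By (5), it ends that sortie with SoC below $b_{j+1}$.

These $3L$ groups are disjoint. A vehicle in a group of type (a) makes only one sortie. The paths $B_1,C_1,B_2,C_2,\dots$ occur in this order in time. A regular sortie that serves the last request of $B_i$ or $C_i$ must start with that path's first request, so it needs SoC at least $b_i$ or $p_i$, respectively. SoC never increases. By (5), no vehicle in a group of type (b) or (c) can therefore join a later group. Hence
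$$M\ \ge\ \sum_{j=1}^L\big[\mu(A_j)+\mu(Z_j)+\mu(B_j)+\mu(R_j)+\mu(C_j)-2\big].$$
By Lemma 2, the profit is at most $(M+2L)\varepsilon$. ∎

*Proof of Theorem 4.*

**The instance.** Let $n=L+1$, with all local travel times equal to $H$. Set
$$z_j=3+(L-j)H\quad(1\le j\le L),\qquad K=z_1+1+L,\qquad\psi_1=HK+2,\qquad\psi_2=1 .$$
Let $u_j=(1,t_0+jH)$ for $1\le j\le L+1$. Here $t_0$ is a multiple of 3, and $t_0$ and $T$ are large enough for all the sorties below to fit in the horizon. A vehicle returning from $u_j$ with deficit $z_j$ becomes full in period
$$t^*=t_0+(L+1)H+\psi_1+3,$$
which does not depend on $j$ and is congruent to 2 modulo 3.

The chains are as follows, where $1\le j\le L$.

- Chain $B_j$ has length $z_j$. It goes from the gate to location $j+1$, has $z_j-3$ local requests there, and ends with a marked request to $u_j$.
- Chain $E_j$ has length $K$ and requires a launch in period $t^*$. It goes to location $j+1$ and stays there. Its last request is marked.
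- A single chain $R$ has length $K$. It goes to location 1, stays there, and ends at $u_{L+1}$. Its requests $R_j$ from $u_j$ to $u_{j+1}$ are marked.

**The unrestricted solution.** Vehicle $j$ serves $B_j$, recharges fully, and serves $E_j$. One more vehicle serves $R$. Thus $V^\star(L+1)\ge3L\varepsilon$.

**Threshold solutions.** Fix a threshold solution with fleet $M$. Call a vehicle *late* if it is not launched full in period $t^*$. A mass of at least $\sum_j\mu(E_j)$ is not late.

A regular sortie that reaches $u_j$ along $R$ started either with $R$ or with some $B_i$, $i<j$. Its deficit at $u_j$ is at least $z_1+1$ or $z_i+1$, respectively, and so exceeds $z_j$. Apply Lemma 3 at $u_j$ with $\ell=K-z_j$ and $\Gamma=R_j$. A mass of at least $\mu(B_j)+\mu(R_j)-1$ serves $B_j$ in a regular sortie and returns, from $u_j$ or later, with deficit greater than $z_j$. These vehicles are late.

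No vehicle serves two of the chains $B_j$ in regular sorties. One regular sortie serves at most one of them, and a return from $u_1$ or later keeps the vehicle unavailable until after the period of $u_L$. Hence
$$M\ge\sum_{j=1}^L\big[\mu(E_j)+\mu(B_j)+\mu(R_j)-1\big],$$
and Lemma 2 gives the claim. ∎

### A.3. Proof of the Result in Section 5

*Proof of Theorem 5.*

(i) Fix an itinerary of an optimal solution. To a sortie of length $e$ that is launched in period $s$ and ends at depot time $a$, assign the interval $[s,a+\psi_2e)$. Sorties with pairwise disjoint intervals can be performed by one vehicle that is always launched full.

Suppose that $q\ge3$ intervals share a point. Let $e_1,\dots,e_q$ be the lengths of their sorties in time order, and let $\sigma_i=e_i+\dots+e_{q-1}$. For $i\le q-2$, sorties $i+1,\dots,q-1$ all take place during the recharge after sortie $i$. Thus $\psi_2e_i>t_{\min}\sigma_{i+1}$, which gives $\sigma_i>(1+1/\rho)\sigma_{i+1}$. Since $\sigma_{q-1}\ge1$,
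$$(1+1/\rho)^{q-3}\le\sigma_2<\rho e_1\le\rho K ,$$
and so $q\le m$.

No point lies in more than $m$ intervals. Assigning them greedily in order of their starting points splits them into $m$ families of disjoint intervals. Give each family one itinerary with the mass of the original one. Doing this for every itinerary yields a solution with fleet $mS$ and the same movements.

(ii) Let $q=\lfloor\log_{2H+1}K\rfloor$. Take a chain instance with $n=1$, $t_{11}=H$ and $\psi_1=\psi_2=1$. It has $q$ chains, of lengths $e_j=3(2H+1)^{q-j}$, each with its last request marked.

The sortie for chain $j$ takes $(e_j+1)H+2$ periods from launch until the vehicle is available again. The first launch is in period 2, and each later launch occurs one period after the vehicle becomes available. All launches then occur in periods congruent to 2 modulo 3, as required. Take $T$ large enough to contain all the chains. Since $\sum_je_j\le(2H+1)^q\le K$, one vehicle serves every chain, and $V^\star(1)\ge q\varepsilon$.

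The chains share no node. A regular sortie that serves the marked request of chain $j<q$ therefore serves exactly that chain, and the vehicle then needs $e_j$ periods to become full. Since $(e_i+1)H+3\le2He_i$, the time remaining until the last launch is at most
$$1+2H\sum_{j<i<q}e_i\ <\ 2H\sum_{i>j}e_i\ =\ e_j-3 .$$
If only full vehicles are launched, each vehicle thus serves at most one marked request in regular sorties. Lemma 2 gives $V^{\rm full}(\alpha)\le\alpha\varepsilon\le\alpha V^\star(1)/q$. ∎
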